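\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}

\begin{document}

\begin{frontmatter}
\title{Separation Without Reconstruction: A Short Proof of Universality for Laplace Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laplace neural operators approximate every continuous causal operator on a compact set of paths, for any continuous non-polynomial activation. The existing proof, from the GRAFT-ATHENA study, reconstructs the input history and follows several approximation errors through the network. We give a proof in which no hidden layer approximates anything. The channels that the architecture computes exactly already distinguish different histories, so a single approximation in the output network suffices. The only results quoted are the theorems of Weierstrass and Stone--Weierstrass. The proof needs one Laplace layer, whose poles can be fixed at the negative integers. The same lemma gives the study's exponential error bound for a spectral physics-informed network, with none of its five unproved inputs, and its universality theorem for Chebyshev networks.
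\end{abstract}
\end{frontmatter}

\section{Introduction}

Universality proofs for neural operators often begin with an ideal algorithm and then imitate it layer by layer. Each imitation introduces an error that must be carried through the later layers. Toscano, Chai and Karniadakis~\cite{graft} take this route for the Laplace neural operator (LNO) of Cao, Goswami and Karniadakis~\cite{lno}. They sample the input history with bump functions, replace the bumps by finite-pole kernels, and build a readout from a causal modulus of continuity and a McShane formula. They then approximate the identity twice, to pass the samples through the lift and the Laplace layer. We know of no other proof of their theorem.

A different tradition asks only that the features distinguish different inputs. Boyd and Chua~\cite{boyd} combine linear filters with the Stone--Weierstrass theorem. Maass and coauthors~\cite{ms,mnm} pair separating filters with a universal readout, and Pacini et al.~\cite{pacini} use the same principle for invariant networks. The closest results for other architectures concern oscillator networks~\cite{lrm}, recurrent networks with exponential filters~\cite{aor}, and convolutional neural operators~\cite{kl}. The proofs in~\cite{lrm,aor} still imitate linear filters with nonlinear units, and the separation argument in~\cite{kl} uses approximate identities. An LNO appears to need such a step too, because its activation acts twice before the readout and need not be injective or differentiable.

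We show that this step can be dropped. A non-constant activation distinguishes any two distinct numbers after a suitable affine change of variable, as Hornik, Stinchcombe and White observed~\cite{hsw}. Using this fact once in the lift and once in the Laplace layer, we take the network's own channels as the separating features. The tools are classical, and our contribution is the choice of features that removes the error analysis.

The study~\cite{graft} establishes four machine-checked theorems without naming a main one. We treat LNO universality, which has the most involved proof, as the main theorem, and we prove the other three in the Appendix. Its propositions about the GRAFT representation, including the $I$-map property, are not revisited.

\section{Results}

\subsection{One Laplace layer with prescribed stable poles is universal}

Let $T>0$, $I=[0,T]$, and $\mathcal X_d=C(I,\R^d)$, with the supremum of the Euclidean norm. An operator $G:\mathcal X_{\din}\to\mathcal X_{\dout}$ is \emph{causal} on $\mathcal K\subseteq\mathcal X_{\din}$ if $(Gf)(t)=(Gg)(t)$ whenever $f,g\in\mathcal K$ coincide on $[0,t]$.

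A \emph{shallow network} with activation $\sigma$ is a map $x\mapsto A\sigma(Bx+b)+c$, where $\sigma$ acts on each coordinate. A \emph{Laplace layer} maps a tuple of scalar paths $v=(v_j)$ to a tuple of the same length,
\begin{equation}\label{eq:layer}
(\mathcal Tv)_i(t)=\sigma\Bigl(\sum_j\int_0^t\kappa_{ij}(r)\,v_j(t-r)\,dr+\sum_jW_{ij}\,v_j(t)\Bigr).
\end{equation}
Here $W$ is a real matrix, and each $\kappa_{ij}$ lies in the real span $\mathscr P$ of the functions $e^{\alpha r}\cos\omega r$ and $e^{\alpha r}\sin\omega r$ with $\alpha,\omega\in\R$. The layer has no bias and no access to $t$ other than through its integrals. An \emph{LNO} consists of a shallow network applied at each time (the lift), then $L\ge1$ Laplace layers, then another shallow network applied at each time (the projection). All use the same $\sigma$. This is the architecture of~\cite{graft}.

\begin{theorem}[LNO universality]\label{thm:lno}
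Let $\sigma:\R\to\R$ be continuous and not a polynomial. Let $\mathcal K\subseteq\mathcal X_{\din}$ be compact, and let $G:\mathcal X_{\din}\to\mathcal X_{\dout}$ be continuous and causal on $\mathcal K$. For every $\varepsilon>0$, some LNO $\widehat G:\mathcal X_{\din}\to\mathcal X_{\dout}$ satisfies
\[
\|(Gf)(t)-(\widehat Gf)(t)\|<\varepsilon\qquad(f\in\mathcal K,\ t\in I).
\]
One can take $L=1$ and a diagonal kernel matrix whose entries have the form $ae^{-nr}$, with $a\in\R$ and $n$ a positive integer.
\end{theorem}

Without its last sentence, this is the theorem of~\cite{graft}, where $L=1$ is also obtained. The construction there uses growing exponentials, and Theorem~\ref{thm:lno} shows that they are unnecessary. Since our networks form a subclass of all LNOs, restricting the poles strengthens the conclusion. The complete proof is in Methods.

\subsection{The same lemma yields the other two approximation theorems}

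For the spectral physics-informed network, the proof in~\cite{graft} takes five statements on trust: two regularity properties of the Burgers solution, Hadamard's lemma, Whitney--Seeley extension, and the Bramble--Hilbert estimate. Theorem~\ref{thm:spectral} recovers the same depth and constants without assuming any of them. We prove the first from the Cole--Hopf formula, and a density argument in $L^2$ makes the other four unnecessary.

Universality of Chebyshev networks follows from the same lemma in a few lines (Theorem~\ref{thm:ckan}). The a posteriori estimate (Theorem~\ref{thm:post}) is included for completeness. Its proof is the original one with an abstract intermediate step removed.

\section{Discussion}

The hidden layers of an LNO only have to retain the information on which the target depends. They do not have to pass it on in its original form. Our proof therefore has no sampling mesh, modulus of continuity, extension formula, approximate identity or propagated error. It uses neural approximation once, whereas the proof described in~\cite{graft} uses it three times.

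The argument also shows that only the projection needs to depend on the target. By continuity of $\sigma$, the implication~\eqref{eq:two} below holds with rational $a$ and $b$, so all weights in the channels~\eqref{eq:channels} may be taken rational. This gives one sequence of channels, determined by $\sigma$ and $\din$, and for any $T$, $\mathcal K$, $G$ and $\varepsilon$ a sufficiently long initial segment suffices.

As in~\cite{graft}, the approximation results give no bound on network width and say nothing about training. Unlike the proofs there, ours have not been machine-checked.

\section{Methods}

\subsection{Shallow readouts of a family of features}

We quote the Stone--Weierstrass theorem~\cite{stone} in the following form. Let $X$ be a compact metric space and $\mathcal A$ a subalgebra of $C(X,\R)$ containing the constants. Say that $\mathcal A$ \emph{determines} $F$ if $F(x)=F(y)$ whenever $a(x)=a(y)$ for all $a\in\mathcal A$. Then every continuous real function determined by $\mathcal A$ is a uniform limit of members of $\mathcal A$. This is the usual point-separating version, applied to the image of $X$ in $\R^{\mathcal A}$, which is a compact Hausdorff quotient of $X$. We use ``determines'' in the same sense for any family of functions.

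The next lemma is known in substance~\cite{stinch,cst,ismailov}, and its proof is the smoothing argument of Leshno, Lin, Pinkus and Schocken~\cite{leshno,pinkus}. We include the proof so that no neural approximation theorem has to be assumed.

\begin{lemma}[Readout]\label{lem:readout}
Let $\sigma$ be continuous and not a polynomial, let $X$ be a compact metric space, and let $\mathcal H\subseteq C(X,\R)$ determine $F\in C(X,\R^m)$. For every $\varepsilon>0$ there are $h_1,\dots,h_p\in\mathcal H$ and a shallow network $R$ such that $\|F-R(h_1,\dots,h_p)\|<\varepsilon$ on $X$.
\end{lemma}

\begin{proof}
Placing networks side by side reduces the claim to $m=1$. Let $V$ be the span of $\mathcal H\cup\{1\}$, and let $Z$ be the uniformly closed span of the functions $\sigma(v)$, $v\in V$. It suffices to show that $F\in Z$.

Let $s=\sigma*\psi$ with $\psi\in C_c^\infty(\R)$. For $v\in V$, the Riemann sums of $s(v)=\int\sigma(v-y)\psi(y)\,dy$ converge uniformly, so $s(v)\in Z$. Apply this to $b+\lambda v$ and differentiate $k\ge0$ times at $\lambda=0$. The difference quotients converge uniformly, which gives $s^{(k)}(b)\,v^k\in Z$. For each $k$, some choice of $\psi$ and $b$ has $s^{(k)}(b)\ne0$. Otherwise $\sigma$, a locally uniform limit of its mollifications, would be a polynomial of degree less than $k$.

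Thus $Z$ contains every $v^k$, and hence $e^v$. The functions $e^v$, $v\in V$, span an algebra that contains the constants and determines $F$. By Stone--Weierstrass, $F\in Z$.
\end{proof}

\subsection{Universality of Laplace neural operators}

\begin{proof}[Proof of Theorem~\ref{thm:lno}]
\emph{Stage one: channels that are computed exactly.}
Let $\mathcal U$ consist of the constant function $1$ and the neurons $x\mapsto\sigma(ax_c+b)$ on $\R^{\din}$, where $x_c$ is a coordinate and $a,b\in\R$. For $u\in\mathcal U$, put
\[
\ell_{u,0}(f,t)=u(f(t)),\qquad
\ell_{u,n}(f,t)=\int_0^te^{-nr}\,u(f(t-r))\,dr\quad(n\ge1),
\]
and let
\begin{equation}\label{eq:channels}
\mathcal H=\{\sigma(a\,\ell_{u,n}+b):\ u\in\mathcal U,\ n\ge0,\ a,b\in\R\}.
\end{equation}
These functions are continuous on $\mathcal X_{\din}\times I$, as the substitution $r=t\theta$ shows.

Any finite list $h_i=\sigma(a_i\ell_{u_i,n_i}+b_i)$, $1\le i\le p$, is computed by a lift and one Laplace layer. Lift $f$ to $v_0=1$ and $v_i=u_i(f)$, the constants coming from the lift's output bias. In~\eqref{eq:layer}, set $W_{i0}=b_i$. Set $W_{ii}=a_i$ if $n_i=0$, and $\kappa_{ii}(r)=a_ie^{-n_ir}$ if $n_i\ge1$. Let all other entries vanish. Then $(\mathcal Tv)_i(t)=h_i(f,t)$ for $1\le i\le p$.

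\emph{Stage two: the channels determine the time and the past.}
For real numbers $y$ and $y'$,
\begin{equation}\label{eq:two}
\sigma(ay+b)=\sigma(ay'+b)\ \text{ for all }a,b\in\R\quad\Longrightarrow\quad y=y'.
\end{equation}
Indeed, if $y\ne y'$, the pair $(ay+b,ay'+b)$ ranges over all of $\R^2$, and $\sigma$ is not constant.

Suppose that every member of $\mathcal H$ agrees at $(f,t)$ and $(g,t')$. By~\eqref{eq:two}, so does every $\ell_{u,n}$. Since $\ell_{1,1}(f,t)=1-e^{-t}$, we get $t=t'$. For $u\in\mathcal U$, the continuous function $\varphi(r)=u(f(t-r))-u(g(t-r))$ then satisfies
\[
\varphi(0)=0,\qquad\int_0^te^{-nr}\varphi(r)\,dr=0\quad(n\ge1).
\]
We finish with Lerch's uniqueness argument for the Laplace transform. By Weierstrass's theorem, $e^r\varphi(r)$ is a uniform limit on $[0,t]$ of polynomials in $e^{-r}$. So $\varphi$ is a uniform limit of combinations of the $e^{-nr}$, $n\ge1$, and therefore $\int_0^t\varphi^2=0$. Hence $\varphi$ vanishes on $[0,t]$; when $t=0$, this is the condition $\varphi(0)=0$. As $u$ was arbitrary, \eqref{eq:two} applied to each coordinate gives $f=g$ on $[0,t]$.

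\emph{Stage three: the projection.}
The function $F(f,t)=(Gf)(t)$ is continuous on the compact space $X=\mathcal K\times I$. By stage two and causality, $\mathcal H$ determines $F$. Lemma~\ref{lem:readout} gives $h_1,\dots,h_p\in\mathcal H$ and a shallow network $R$ with $\|F-R(h_1,\dots,h_p)\|<\varepsilon$ on $X$. Compute the $h_i$ as in stage one, and take $R$ as the projection, ignoring channel $0$. The resulting LNO has the stated form. Its output is continuous in time for every input path, because each $h_i$ is continuous.
\end{proof}

\begin{thebibliography}{99}
\bibitem{graft} J.~D. Toscano, Z.~Chai, G.~E. Karniadakis, GRAFT-ATHENA: Self-improving agentic teams for autonomous discovery and evolutionary numerical algorithms, arXiv:2605.11117 (2026).
\bibitem{lno} Q.~Cao, S.~Goswami, G.~E. Karniadakis, Laplace neural operator for solving differential equations, Nat. Mach. Intell. 6 (2024) 631--640.
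\bibitem{boyd} S.~Boyd, L.~O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. 32 (1985) 1150--1161.
\bibitem{ms} W.~Maass, E.~D. Sontag, Neural systems as nonlinear filters, Neural Comput. 12 (2000) 1743--1772.
\bibitem{mnm} W.~Maass, T.~Natschl\"ager, H.~Markram, Real-time computing without stable states: A new framework for neural computation based on perturbations, Neural Comput. 14 (2002) 2531--2560.
\bibitem{pacini} M.~Pacini, M.~Petrache, B.~Lepri, S.~Trivedi, R.~Walters, On universality of deep equivariant networks, arXiv:2510.15814 (2025).
\bibitem{lrm} S.~Lanthaler, T.~K. Rusch, S.~Mishra, Neural oscillators are universal, arXiv:2305.08753 (2023).
\bibitem{aor} A.~\'Alvarez-L\'opez, J.-P. Ortega, F.~Rossmannek, Echo states, synchronization, and universality for continuous-time recurrent neural networks, arXiv:2612.30242 (2026).
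\bibitem{kl} N.~F. Koren, S.~Lanthaler, Merging memory and space: A state space neural operator, Trans. Mach. Learn. Res. (2026), arXiv:2507.23428.
\bibitem{hsw} K.~Hornik, M.~Stinchcombe, H.~White, Multilayer feedforward networks are universal approximators, Neural Netw. 2 (1989) 359--366.
\bibitem{stone} M.~H. Stone, The generalized Weierstrass approximation theorem, Math. Mag. 21 (1948) 167--184, 237--254.
\bibitem{stinch} M.~B. Stinchcombe, Neural network approximation of continuous functionals and continuous functions on compactifications, Neural Netw. 12 (1999) 467--477.
\bibitem{cst} C.~Cuchiero, P.~Schmocker, J.~Teichmann, Global universal approximation of functional input maps on weighted spaces, arXiv:2306.03303 (2023).
\bibitem{ismailov} V.~Ismailov, On shallow feedforward neural networks with inputs from a topological space, arXiv:2504.02321 (2025).
\bibitem{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, S.~Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Netw. 6 (1993) 861--867.
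\bibitem{pinkus} A.~Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999) 143--195.
\bibitem{cole} J.~D. Cole, On a quasi-linear parabolic equation occurring in aerodynamics, Quart. Appl. Math. 9 (1951) 225--236.
\bibitem{hopf} E.~Hopf, The partial differential equation $u_t+uu_x=\mu u_{xx}$, Comm. Pure Appl. Math. 3 (1950) 201--230.
\end{thebibliography}

\appendix
\section{The remaining theorems}

\subsection{Exponential accuracy of the spectral network}

\subparagraph*{Setting.}
Let $\nu,T>0$, and let $u_0:\R\to\R$ be odd, $2$-periodic and real-analytic. Let $u^\star$ be a classical $2$-periodic solution of
\[
u_t+uu_x=\nu u_{xx},\qquad u(0,\cdot)=u_0.
\]
We need only that $u^\star$ is continuous on $[0,T]\times\R$, and that for $0<t<T$ the three derivatives exist and satisfy the equation. A solution on $[-1,1]$ with matching values and slopes at the endpoints extends to such a function, since the equation then matches $u_{xx}$ as well. For $Q:[0,T]\to\R^N$, put
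\[
\widehat u_N(t,x)=\sum_{n=1}^N\bigl(b_n+tQ_n(t)\bigr)\sin n\pi x,
\qquad b_n=\int_{-1}^1u_0(x)\sin n\pi x\,dx.
\]

\begin{theorem}[Spectral error bound]\label{thm:spectral}
There are $C,\beta>0$, depending only on $\nu$, $T$ and $u_0$, such that for every $N\ge1$ some $\tanh$ network $Q$ with two hidden layers gives
\[
\|\widehat u_N-u^\star\|_{L^2([0,T]\times[-1,1])}\le Ce^{-\beta N}.
\]
If every $u^\star(t,\cdot)$ extends to an odd $2$-periodic function that is continuous and bounded by $M>0$ on $|\operatorname{Im}z|\le\rho$ and holomorphic inside, one can take $\beta=\pi\rho$ and $C=4M\sqrt T/\sqrt{1-e^{-2\pi\rho}}$.
\end{theorem}

\begin{proof}
\emph{Stage one: such an extension exists.}
The function $\phi_0(x)=\exp(-\frac1{2\nu}\int_0^xu_0)$ is positive, even, $2$-periodic and analytic. By compactness of a period, it extends holomorphically to a neighborhood of some strip $|\operatorname{Im}z|\le\rho$, with $\operatorname{Re}\phi_0\ge m>0$ on the strip. Its heat evolution
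\[
\phi(t,z)=\pi^{-1/2}\int_\R\phi_0\bigl(z+2\sqrt{\nu t}\,y\bigr)e^{-y^2}\,dy
\]
is an average of real translates with an even weight. It therefore keeps evenness, periodicity, holomorphy, the bound $\operatorname{Re}\phi\ge m$, and the bounds on the $z$-derivatives of $\phi_0$. So $U=-2\nu\phi_z/\phi$ is odd, periodic and holomorphic in $z$, and $U$ and $U_z$ are bounded on the strip uniformly in $t$. Since $\phi_t=\nu\phi_{xx}$, the Cole--Hopf substitution~\cite{cole,hopf} shows that $U$ solves the Burgers problem on the real axis.

To see that $u^\star=U$, take $c>\sup|U_x|$. Then $w=e^{-ct}(u^\star-U)$ vanishes at $t=0$ and satisfies
\[
w_t+u^\star w_x+(c+U_x)w-\nu w_{xx}=0.
\]
At a positive maximum of $w$ on $[0,T']\times\R$, with $T'<T$, the left side would be positive. The same holds for $-w$, so $w=0$.

\emph{Stage two: the error is essentially the Fourier tail.}
Fix any extension $U$ with constants $\rho$ and $M$ as in the theorem. The sine coefficients of $u^\star$ are $c_n(t)=\operatorname{Im}\int_{-1}^1U(t,x)e^{in\pi x}\,dx$. As in~\cite{graft}, shift the contour up by $i\rho$. The vertical sides cancel by periodicity, so $|c_n(t)|\le2Me^{-\pi\rho n}$. Since $u^\star$ is odd in $x$, Parseval's identity gives
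\[
\|\widehat u_N-u^\star\|^2=\sum_{n\le N}\|c_n-b_n-tQ_n\|^2_{L^2(0,T)}+\sum_{n>N}\|c_n\|^2_{L^2(0,T)}.
\]
The second sum is at most $\frac14C^2e^{-2\beta N}$.

The first sum can be made arbitrarily small. The functions $tq(t)$ with $q$ continuous are dense in $L^2(0,T)$, because they include every continuous function vanishing near $0$. Lemma~\ref{lem:readout}, with $\sigma=\tanh$ and the single feature $\tanh t$, approximates any continuous $(q_1,\dots,q_N)$ uniformly by $Q(t)=R(\tanh t)$. This network has two hidden layers.
\end{proof}

\subsection{Universality of Chebyshev Kolmogorov--Arnold networks}

\subparagraph*{Setting.}
An \emph{edge of degree $k$} is a function $z\mapsto\sum_{n=0}^kc_nT_n(\tanh z)$, where $T_n$ is the $n$-th Chebyshev polynomial. A depth-two network has outputs $Y(x)_q=\sum_i\psi_{qi}\bigl(\sum_p\chi_{ip}(x_p)\bigr)$, where the sums are finite and all $\psi_{qi}$ and $\chi_{ip}$ are edges.

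\begin{theorem}[Chebyshev universality]\label{thm:ckan}
For every $k\ge1$ and $d,m\ge0$, depth-two networks with edges of degree $k$ are uniformly dense in $C([-1,1]^d,\R^m)$.
\end{theorem}

\begin{proof}
Every $z\mapsto a\tanh z+b$ is an edge, as noted in~\cite{graft}. If $d=0$, constant edges suffice. Otherwise, Lemma~\ref{lem:readout} with the features $\tanh x_p$ gives approximants
\[
c_q+\sum_{i=1}^JA_{qi}\tanh\Bigl(\sum_{p=1}^dB_{ip}\tanh x_p+b_i\Bigr),\qquad J\ge1.
\]
Take $\chi_{ip}(z)=B_{ip}\tanh z+b_i/d$ and $\psi_{qi}(z)=A_{qi}\tanh z+c_q/J$.
\end{proof}

\subsection{The a posteriori estimate for the regularized reconstruction}

\subparagraph*{Setting.}
Let $V:Q\to W$, $A:Q\to Y$ and $R:W\to Z$ be linear maps between finite-dimensional real inner-product spaces, and let $P$ be the orthogonal projection onto $\ker R$. Since $R$ is injective on $(\ker R)^\perp$, there is $\gamma>0$ with $\gamma\|w-Pw\|^2\le\|Rw\|^2$ for all $w\in W$.

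\begin{theorem}[A posteriori estimate]\label{thm:post}
Let $\lambda,\beta>0$, suppose that $\beta\|PVq\|^2\le\|Aq\|^2$ for all $q\in Q$, and put $\alpha=\min(\beta,\lambda\gamma)$. For all $\widehat q,q^\dagger\in Q$ and $\eta\in Y$,
\[
\alpha\|V(\widehat q-q^\dagger)\|^2\le4\mathcal L+2\|\eta\|^2+2\lambda\|RVq^\dagger\|^2,
\]
where $\mathcal L=\frac12\|A\widehat q-Aq^\dagger-\eta\|^2+\frac\lambda2\|RV\widehat q\|^2$.
\end{theorem}

\begin{proof}
Put $Sq=(Aq,\sqrt\lambda\,RVq)$. Pythagoras' theorem gives $\alpha\|Vq\|^2\le\|Sq\|^2$. Now apply $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ to
\[
S(\widehat q-q^\dagger)=\bigl(A\widehat q-Aq^\dagger-\eta,\ \sqrt\lambda\,RV\widehat q\bigr)+\bigl(\eta,\ -\sqrt\lambda\,RVq^\dagger\bigr).\qedhere
\]
\end{proof}

\end{document}
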